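# COUNTABLE STATE CONTINUOUS TIME DYNAMIC PROGRAMMING WITHOUT CONNECTEDNESS: SHARP SWITCHING BOUNDS FOR NEARLY OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lippman studied finite horizon Markov decision processes with countably many states, finite action sets $A_i$, bounded transition rates and polynomially bounded rewards. When his discrete approximations are "connected," he obtained an optimal policy with at most $\operatorname{card}A_i$ switches in state $i$. We drop connectedness and keep his other assumptions. Sampling his limit policy at suitable times gives a policy with fewer than $3n\operatorname{card}A_i$ switches in state $i$ and loss $O(n^{-3})$ in a weighted supremum norm. In the connected case its loss is zero. If the action sets have bounded size and the jumps have a uniform exponential moment, $n$ switches per state give loss at most $\exp(-c(\log n)^2/\log\log n)$. Examples with two actions show that the first rate is sharp up to a constant factor and the second up to the constant $c$.

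## I. INTRODUCTION

In [3], Lippman approximated a continuous time control problem $\mathcal P$ by semi-Markov problems $\mathcal P_N$ with ever faster clocks. A limit $\pi^*$ of their optimal policies inherits their structure, but it is defined only at dyadic times. His main result, Theorem 4 of [3], extends $\pi^*$ to an optimal policy with at most $\operatorname{card}A_i$ switches in state $i$. It requires that $\langle\mathcal P_N\rangle$ be *connected*: for each state and action, the periods in which that action is optimal form an interval. This can fail even for a single server queue with convex costs.

Our purpose is to find how many switches per state are needed for a loss of at most $\varepsilon$ when connectedness is not assumed. For action sets of bounded size, the worst case answer is

$$\Theta(\varepsilon^{-1/3})$$

under the standing assumptions of [3]. If the jumps also have a uniform exponential moment, it is

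$$\exp\Theta\Big(\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}\Big).$$

The upper bounds do not depend on the number of states, and both are attained by sampling $\pi^*$ and holding the sampled action. The first construction is exactly optimal in the connected case, so it contains Lippman's theorem. For a bounded range of initial states, the second can use the same sampling times in all states, and it then preserves properties such as monotonicity in the state.

For finitely many states, Miller [5] proved that a piecewise constant optimal policy exists, and Rabe and Schewe [6] extended this to reachability games. Neither result gives a bound that is uniform in the number of states. For countably many states, Guo, Huang and Huang [2] obtain measurable optimal policies even with unbounded rates, and van Dijk and Hordijk [9] obtain $\varepsilon$-optimal policies by time discretization.

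The closest quantitative work known to us is that of Fearnley, Rabe, Schewe and Zhang [1] on finite reachability models. Their level-$k$ scheme uses $O(\varepsilon^{-1/k})$ time intervals. For $k=2$ their bound on switches per state is independent of the number of states, while for $k\ge3$ it grows with that number. Thus we lower the state-independent exponent from $1/2$ to $1/3$, and we show that it can be lowered no further. Our second upper bound adapts their iteration and their count of polynomial pieces. Its new features are the countable state space, the inheritance of structure, and the matching lower bound. Zhong and Ouyang [10] study a different restriction, under which the action stays frozen even when the state changes.

Section II fixes the notation. The upper bounds are in Section III, the lower bounds in Section IV, and a queueing application in Section V.

## II. NOTATION AND PROBLEM DEFINITION

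The state space $S$ is $\{0,1,2,\dots\}$ or an initial segment of it, and each $A_i$ is finite. The transition rates are $q(j|i,a)$, with $\sum_jq(j|i,a)=0$. The reward rate is $r(i,a)$, the terminal reward is $\phi(i)$, the discount rate is $\alpha\ge0$, and the horizon is $T<\infty$. Throughout, **$t$ denotes the time remaining**.

**Assumption 1.** There are $w:S\to[1,\infty)$ and constants $R,L>0$ such that, for all $i$ and $a$,

$$|r(i,a)|,\ |\phi(i)|\le Rw(i),\qquad \alpha w(i)+\sum_j|q(j|i,a)|\,w(j)\le Lw(i).$$

This assumption is always in force. The three assumptions of [3] imply it with, in the notation of that paper, $w(i)=(i\vee1)^m$ and $L=\alpha+\Lambda+\Lambda(1+b)^m$. The next assumption is used only where stated.

**Assumption 2.** There are constants $d$, $L_1$ and $\theta>0$ such that, for all $i$ and $a$,

$$\operatorname{card}A_i\le d,\qquad \sum_{j\ne i}q(j|i,a)\,w(j)\,e^{\theta|j-i|}\le L_1w(i).$$

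The letter $C$ denotes constants that depend only on $T$ and on the constants in the assumptions being used.

Let $B$ be the Banach space with norm $\|u\|=\sup_i|u(i)|/w(i)$, and put

$$Q_au(i)=\sum_jq(j|i,a)u(j)-\alpha u(i),\qquad Hu(i)=\max_{a\in A_i}\{r(i,a)+Q_au(i)\}.$$

Then $|Q_au(i)|\le L\|u\|w(i)$ and $\|Hu-Hv\|\le L\|u-v\|$.

A policy $\pi$ prescribes an action $\pi(i,t)\in A_i$, measurably in $t$. Write $V^\pi(t,i)$ for its return and $V(t,i)$ for the optimal return. We use two standard facts [3, Theorem 5 and Corollary 6]. First, $V$ is the unique solution in $B$ of

$$\dot V=HV,\qquad V(0)=\phi. \tag{1}$$

Second, $V^\pi$ is bounded in norm, and each of its coordinates satisfies the integral form of (1) with the action $\pi(i,t)$ in place of the maximum. (To reduce to the case $\phi=0$ treated in [3], replace $r$ by $r+Q_a\phi$, which subtracts $\phi$ from all returns.) By (1) and Gronwall's inequality,

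$$\|V(t)\|+\|\dot V(t)\|\le C,\qquad \|\dot V(t)-\dot V(s)\|\le C|t-s|. \tag{2}$$

Define

$$g_{ia}(t)=r(i,a)+Q_aV(t)(i),\qquad G_i(t)=\max_ag_{ia}(t)=\dot V(t,i).$$

Action $a$ is *greedy* at $(i,t)$ if $g_{ia}(t)=G_i(t)$. For a given policy $\pi$, put

$$\gamma_i(t)=G_i(t)-g_{i,\pi(i,t)}(t),\qquad \Delta=V-V^\pi,\qquad \ell(\pi)=\sup_{t\le T}\|\Delta(t)\|.$$

We call $\ell(\pi)$ the *loss* of $\pi$. The policy has *at most $n$ switches in state $i$* if $(0,T)$ can be cut at $n$ or fewer points so that $\pi(i,\cdot)$ is constant on each remaining open interval.

For $N$ so large that $\Lambda_N=2^N/T\ge L$, problem $\mathcal P_N$ has $2^N$ periods. With $\delta_N=1/(\alpha+\Lambda_N)$, its recursion can be written

$$V_{k,N}=V_{k-1,N}+\delta_NHV_{k-1,N},\qquad V_{0,N}=\phi. \tag{3}$$

The optimal actions with $k$ periods remaining are the maximizers in $HV_{k-1,N}(i)$. Choose one of them, $f_N(i,k)$. Let $D$ be the set of dyadic multiples of $T$ in $(0,T]$. By diagonalization, there is a subsequence along which $f_N(i,t\Lambda_N)$ is eventually constant for each $(i,t)\in S\times D$. As in [3], we call this constant $\pi^*(i,t)$.

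A *held version* of $\pi^*$ is a policy formed as follows. For each $i$, cut $(0,T)$ into finitely many open intervals. In each interval $J$, choose a sample $s_J\in J\cap D$ and use $\pi^*(i,s_J)$ throughout $J$. At an endpoint, use the action of an adjacent interval. The version is *synchronous* if these choices of times are the same for all states. A synchronous version uses only decision rules $\pi^*(\cdot,s)$. These have every property of the rules $f_N(\cdot,k)$ that is preserved under pointwise limits.

## III. FINITE HORIZON RESULTS

We first show that $\pi^*$ is greedy and that the loss of a policy is governed by the integrals of the $\gamma_i$. We then show that the $g_{ia}$ are smoother than (2) suggests. This extra smoothness takes the place of connectedness.

**LEMMA 1.** Let $t\in D$. If, for infinitely many $N$, action $a$ is optimal in $\mathcal P_N$ at state $i$ with $t\Lambda_N$ periods remaining, then $a$ is greedy at $(i,t)$. In particular, $\pi^*(i,t)$ is greedy.

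*Proof:* By (2) and (3), the errors $e_k=\|V_{k,N}-V(k\delta_N)\|$ satisfy $e_0=0$ and $e_k\le(1+L\delta_N)e_{k-1}+C\delta_N^2$. Hence $e_k\le C\delta_N$ for $k\le2^N$. Since $(t\Lambda_N-1)\delta_N\to t$, we have $V_{t\Lambda_N-1,N}\to V(t)$ in $B$. Now pass to the limit in the inequalities expressing the optimality of $a$. Q.E.D.

**LEMMA 2.** For every policy, state $i$ and $t\le T$,

$$e^{-LT}\int_0^t\gamma_i\ \le\ \Delta(t,i)\ \le\ e^{LT}w(i)\,\sup_j\frac1{w(j)}\int_0^T\gamma_j.$$

*Proof:* We have $\Delta(0)=0$ and, almost everywhere,

$$\dot\Delta(t,i)=\gamma_i(t)+Q_{\pi(i,t)}\Delta(t)(i). \tag{4}$$

Integrating and applying Gronwall's inequality to $\|\Delta(t)\|$ gives the upper bound. Since $\Delta\ge0$, the last term in (4) is at least $-L\Delta(t,i)$, which gives the lower bound. Q.E.D.

**LEMMA 3.** Each $g_{ia}$ is continuously differentiable, and $\dot g_{ia}$ is an indefinite integral of a function $\psi_{ia}$ whose total variation on $[0,T]$ is at most $Cw(i)$.

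*Proof:* We have $\dot g_{ja}(t)=Q_a\dot V(t)(j)$. By (2), there is a constant $c=c(R,L,T)$ such that $cw(j)$ bounds both $|\dot g_{ja}|$ and the Lipschitz constant of $\dot g_{ja}$. Therefore

$$G_j(t)+\tfrac12cw(j)t^2=\max_a\{g_{ja}(t)+\tfrac12cw(j)t^2\}$$

is convex, with Lipschitz constant at most $c(1+T)w(j)$. It is thus an indefinite integral of a nondecreasing function bounded in absolute value by this number. Consequently

$$G_j(t)=G_j(0)+\int_0^tp(s,j)\,ds,\qquad \sup_s|p(s,j)|+\operatorname{Var}p(\cdot,j)\le Cw(j).$$

Put $\psi_{ia}(t)=Q_ap(t)(i)$. Since $\dot V(t,j)=G_j(t)$, Fubini's theorem shows that $\dot g_{ia}$ is an indefinite integral of $\psi_{ia}$. Assumption 1 bounds its variation by $Cw(i)$. Q.E.D.

The following is our main result. Its device of cutting at first and last appearances is borrowed from the theory of Davenport–Schinzel sequences [7].

**THEOREM 4.** For every $n\ge1$ there is a held version $\pi_n$ of $\pi^*$ that has fewer than $3n\operatorname{card}A_i$ switches in each state $i$ and satisfies

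$$\ell(\pi_n)\le Cn^{-3},$$

where $C$ depends only on $R$, $L$ and $T$. If $\langle\mathcal P_N\rangle$ is connected, then every $\pi_n$ is optimal, and the $f_N$ can be chosen so that $\pi_n$ has fewer than $\operatorname{card}A_i$ switches in state $i$.

*Proof:* Fix $i$, suppress it from the notation $g_{ia},\psi_{ia}$, and put $M=\operatorname{card}A_i$. Divide $[0,T]$ into $n$ closed windows of length $h=T/n$. For a window $W$, let

$$E_a=\{t\in W\cap D:\pi^*(i,t)=a\}.$$

Cut $W$ into $M$ equal parts, and cut it further at $\inf E_a$ and $\sup E_a$ for each nonempty $E_a$. This leaves at most $3M$ open intervals, each of length at most $h/M$. Arbitrary samples in these intervals define $\pi_n$, and the bound on switches follows.

Let $J=(u,v)$ be one of the intervals, and let $a=\pi^*(i,s_J)$. Since $J$ contains no cut, every action $c$ for which $E_c$ meets $J$ satisfies

$$\inf E_c\le u,\qquad \sup E_c\ge v. \tag{5}$$

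Take $t\in J\cap D$ and put $b=\pi^*(i,t)$. If $b=a$, then $\gamma_i(t)=0$ by Lemma 1. Otherwise let $f=g_b-g_a$, so that $\gamma_i(t)=f(t)$. By Lemma 1 and continuity,

$$f\le0\ \text{ at }\ \inf E_a,\ s_J,\ \sup E_a,\qquad f\ge0\ \text{ at }\ \inf E_b,\ t,\ \sup E_b.$$

Pairing these points and using (5), we find zeros $t_1,t_2,t_3$ of $f$ in $W$ with

$$t_1\le u<t_2<v\le t_3.$$

By Rolle's theorem, $\dot f$ has two distinct zeros in $W$. The integral of $\psi=\psi_b-\psi_a$ between them vanishes, so $\psi$ takes both a nonpositive and a nonnegative value in $W$. Hence $|\psi|\le\operatorname{Var}_W\psi$ and $|\dot f|\le h\operatorname{Var}_W\psi$ throughout $W$. Since $|t-t_2|\le h/M$,

$$\gamma_i(t)\le\frac{h^2}{M}\sum_{c\in A_i}\operatorname{Var}_W\psi_c.$$

By continuity this holds for all $t\in J$. Integrating over $W$, summing over the windows, and using Lemma 3, we obtain

$$\int_0^T\gamma_i\le\frac{h^3}{M}\sum_{c\in A_i}\operatorname{Var}_{[0,T]}\psi_c\le Ch^3w(i).$$

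Lemma 2 now gives the bound on the loss.

Suppose next that $\langle\mathcal P_N\rangle$ is connected. By (5), each $t\in J\cap D$ lies between two points of $E_a$. For all large $N$ in the subsequence, $a$ is optimal in the two corresponding periods, and therefore in period $t\Lambda_N$. By Lemma 1, $a$ is greedy at $(i,t)$. Thus $\gamma_i=0$ on $J$, and $\pi_n$ is optimal by Lemma 2.

Finally, choose $f_N(i,k)=f_N(i,k-1)$ whenever the latter action is still optimal. By connectedness, an abandoned action is never optimal again, so $f_N(i,\cdot)$ changes at most $M-1$ times. The same is then true of $\pi^*(i,\cdot)$ along any finite increasing sequence of samples. Q.E.D.

The cuts in Theorem 4 depend on the state, so $\pi_n$ need not preserve relations between the actions at different states. Under Assumption 2 we can preserve these too, with far fewer switches per state. Put

$$\omega_n=\frac{(\log n)^2}{\log\log n}.$$

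**THEOREM 5.** Let Assumption 2 hold. There is an $n_0$, depending only on $R,L,T,d,\theta,L_1$, such that the following hold for $n\ge n_0$.

(a) Some held version $\pi$ of $\pi^*$ has at most $n$ switches in each state and satisfies $\ell(\pi)\le e^{-\omega_n/13}$.

(b) For each integer $I\ge0$, some synchronous held version with at most $(I+1)n$ cuts in all satisfies $\Delta(t,i)\le e^{-\omega_n/13}w(i)$ for all $i\le I$ and $t\le T$.

*Proof:* We claim that, for large $n$ and each $i$, one can cut $(0,T)$ into at most $n$ open intervals with the following property. If $a$ is greedy at one point of an interval, then throughout that interval

$$G_i-g_{ia}\le\varepsilon_nw(i),\qquad\text{where }\ \varepsilon_n=\exp\{-(\tfrac1{12}+o(1))\,\omega_n\}. \tag{6}$$

Here $\varepsilon_n$ depends only on $n$ and the listed constants. Part (a) follows from this claim and Lemmas 1 and 2.

To prove the claim, put

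$$h=\frac{T}{\lfloor\sqrt n\rfloor},\qquad K=\lceil(\log n)^2\rceil,\qquad k=\Big\lfloor\frac{\log n}{6\log\log n}\Big\rfloor,$$

with $n$ so large that $Lh\le\frac12$ and $k\ge1$. Obtain $\tilde Q_a$ from $Q_a$ by deleting the terms with $|j-i|>K$. By Assumption 2,

$$|(Q_a-\tilde Q_a)V(t)(i)|\le Ce^{-\theta K}w(i).$$

Divide $[0,T]$ into windows $[t_0,t_0+h]$. On each of them, following [1], set $U_0(t)=V(t_0)$ and, for $p\ge1$,

$$g^p_{ia}(t)=r(i,a)+\tilde Q_aU_{p-1}(t)(i),\qquad U_p(t,i)=V(t_0,i)+\int_{t_0}^t\max_ag^p_{ia}.$$

Let $\eta_p$ be the supremum of $|g_{ia}-g^p_{ia}|/w(i)$ over the window and over all $i,a$. Then $\|V-U_p\|\le h\eta_p$ on the window, and

$$\eta_1\le Ch+Ce^{-\theta K},\qquad \eta_{p+1}\le Lh\,\eta_p+Ce^{-\theta K}.$$

Therefore

$$\eta_k\le\eta:=Ch(Lh)^{k-1}+2Ce^{-\theta K}=\exp\{-(\tfrac1{12}+o(1))\,\omega_n\}.$$

We show by induction that $U_p(\cdot,i)$ is a piecewise polynomial of degree at most $p$ with at most

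$$m_p=\big((2K+1)d^2\big)^p\,p!$$

pieces. This is clear for $p=0$. If it holds for $p-1$, there are at most $(2K+1)m_{p-1}$ intervals on each of which all the $g^p_{ia}$, $a\in A_i$, are polynomials of degree at most $p-1$. Cut each interval at the roots of those differences $g^p_{ib}-g^p_{ia}$ that do not vanish identically on it. This divides it into at most $1+d^2(p-1)\le d^2p$ parts, and on each part one action attains the maximum. The induction is complete.

At stage $p=k$, cut instead at the roots of those polynomials

$$g^k_{ib}-g^k_{ia}-2\eta w(i),\qquad a,b\in A_i, \tag{7}$$

that do not vanish identically. The same count shows that the window is divided into at most $m_k$ open intervals, and $m_k\le(\log n)^{3k}\le\sqrt n$ for large $n$. Hence there are at most $n$ intervals in all.

On each interval, every function (7) is everywhere positive, everywhere negative, or identically zero. If $a$ is greedy at one point, then (7) is nonpositive there for every $b$, and hence nonpositive throughout the interval. This gives $G_i-g_{ia}\le4\eta w(i)$ and proves the claim.

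For (b), apply the claim with $n'=\lfloor n/(K+1)\rfloor$ in place of $n$, noting that $\omega_{n'}/\omega_n\to1$. Pool the cuts belonging to the states $j\le I+K$. There are at most $(I+K+1)n'\le(I+1)n$ of them. Any synchronous held version with these cuts has $\gamma_j\le\varepsilon_{n'}w(j)$ almost everywhere for $j\le I+K$, and $\gamma_j\le Cw(j)$ for every $j$.

The weight $\hat w(j)=w(j)e^{\theta(j-I)^+}$ satisfies Assumption 1 with $L+L_1$ in place of $L$. Lemma 2, applied with this weight, gives

$$\Delta(t,i)\le C(\varepsilon_{n'}+e^{-\theta K})\,w(i),\qquad i\le I,$$

which proves (b). Q.E.D.

## IV. LOWER BOUNDS

We now show that both rates are sharp, even among policies that are not held versions of $\pi^*$. The examples are described by finite systems of equations on $[0,1]$,

$$\dot x_j=\max_{a=1,2}\Big\{c_{ja}+\sum_{l\ne j}p_{jla}x_l\Big\},\qquad x_j(0)=0, \tag{8}$$

where $p_{jla}\ge0$ and $|c_{ja}|+\sum_lp_{jla}\le1$. An equation written without a maximum has two identical actions. One index is called the *root*, and $f(t)$ denotes the first expression in braces minus the second at the root.

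We turn (8) into a decision process as follows; see [4] for a related embedding of linear systems. Take $T=1$, $\alpha=0$ and $r=0$. Each index $j$ gives three consecutively numbered states $j,j^+,j^-$, with terminal rewards $0,1,-1$. The root is state $0$. The states $j^+$ and $j^-$ jump to each other at rate $\frac12$. Under action $a$, state $j$ jumps to $l$ at rate $p_{jla}$ and to $j^\pm$ at rate

$$\tfrac12\Big(1-\sum_lp_{jla}\pm c_{ja}\Big).$$

Call the result a *standard model*. It is finite, has at most two actions per state, and satisfies Assumption 1 with $w\equiv1$, $R=1$ and $L=2$.

**LEMMA 6.** Suppose $[0,\frac12]$ contains $\nu>n$ disjoint open intervals, on each of which both $f^+$ and $f^-$ have integral at least $\beta$. Then every policy for the standard model with at most $n$ switches in state $0$ satisfies

$$\Delta(t,0)\ge e^{-3}(\nu-n)\beta,\qquad \tfrac12\le t\le1.$$

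*Proof:* Substitution in (1) shows that $V(t,j^\pm)=\pm e^{-t}$ and $V(t,j)=e^{-t}x_j(t)$. Hence $g_{01}-g_{02}=e^{-t}f$. The action in state $0$ is constant on at least $\nu-n$ of the intervals, and each of these contributes at least $e^{-1}\beta$ to $\int\gamma_0$. Apply Lemma 2. Q.E.D.

**THEOREM 7.** There is an absolute constant $c>0$ with the following property. For each $n\ge1$ there is a standard model in which every policy with at most $n$ switches in state $0$ has $\Delta(t,0)\ge cn^{-3}$ for $\frac12\le t\le1$.

*Proof:* Put $m=8n$ and take the equations

$$\dot u=1,\qquad \dot y_l=\max\{0,\tfrac12(u-l/m)\},\quad l=0,\dots,m-1.$$

Thus $u=t$ and $y_l=\frac14[(t-l/m)^+]^2$. Let

$$f=\frac1{2m}\Big[y_0+2\sum_{l=1}^{m-1}(-1)^ly_l\Big]-\frac{u}{8m^2}.$$

Write $f=f_1-f_2$, where $f_1$ collects the terms with positive coefficients. In each of $f_1$ and $f_2$ the coefficients are nonnegative and sum to at most $1$. We may therefore give the root the equation $\dot x_0=\max\{f_1,f_2\}$.

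Now $f(0)=0$, $\dot f(0)=-1/(8m^2)$, and $\ddot f=(-1)^l/(4m)$ on $(l/m,(l+1)/m)$. Since $\dot f$ is continuous, on that interval

$$f(t)=\frac{(-1)^l}{8m}\Big(t-\frac lm\Big)\Big(t-\frac{l+1}m\Big).$$

These arches alternate in sign, and each has area $1/(48m^4)$. The interval $[0,\frac12]$ contains $2n$ disjoint pairs of consecutive arches. Lemma 6 gives $\Delta(t,0)\ge e^{-3}n/(48(8n)^4)$. Q.E.D.

This example uses long jumps. With light tails, the oscillations are instead built up in stages. We use the idea behind Telgarsky's sawtooth construction [8], in which each layer of a network multiplies the number of oscillations. Here every layer also integrates its input, so we need a wave that reproduces itself exactly under the combined operation.

**THEOREM 8.** For each large $n$ there is a standard model satisfying Assumption 2 with $d=2$, $\theta=1$ and $L_1=9$, in which every policy with at most $n$ switches in state $0$ has

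$$\Delta(t,0)\ge\exp\{-(1+o(1))\,\omega_n\},\qquad \tfrac12\le t\le1.$$

This model has $O((\log n)^{3/2})$ states. There is also a standard model, with all jumps shorter than $24$, in which every such policy has $\Delta(1,0)\ge\exp\{-(\log n)^2\}$.

*Proof:* Let $z\ge2$ be an even integer, and put $\sigma=1/(z+1)$. Let $\tau$ be the continuous even function with $\tau(u+2)=-\tau(u)$ that equals $1$ on $[0,1-\sigma]$ and falls linearly to $-1$ on $[1-\sigma,1+\sigma]$. Put $F(u)=\int_0^u\tau$. Then $F$ is odd, $F(u+2)=-F(u)$, $|F|\le1$, and $F\ge\frac12$ on $[\frac12,\frac32]$. The identity we need is

$$\tau(zF(u))=\tau(zu). \tag{9}$$

Both sides are even and have period $2$, so it suffices to check (9) on $[0,1]$. On $[0,1-\sigma]$ we have $F(u)=u$. On $[1-\sigma,1]$, both $zu$ and $zF(u)$ lie in $[z-z\sigma,z]=[z-(1-\sigma),z]$, where $\tau$ is constant. This proves (9).

On $[-1,1]$ the function $x\mapsto\tau(zx)$ is constant apart from $z$ ramps, each of slope $\pm z(z+1)$. Hence

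$$\tau(zx)=\tau(z)+z(z+1)\sum_{l=1}^{2z}\epsilon_l\,(x-\xi_l)^+,\qquad |x|\le1, \tag{10}$$

where $|\xi_l|<1$ and exactly $z$ of the signs $\epsilon_l=\pm1$ are positive.

We use layers $p=0,\dots,s$, each with variables $x_{p,1},\dots,x_{p,2z}$. Let $X_p$ be the average of the $x_{p,l}$ with $\epsilon_l=1$, and let $Y_p$ be the average of the others. Put

$$\kappa=e^{-12z},\qquad \beta_0=1,\qquad \beta_{p+1}=\frac{2\kappa\beta_p}{z^{p+3}(z+1)}.$$

The equations are $\dot x_{0,l}=\epsilon_l/4$ and

$$\dot x_{p+1,l}=\kappa\Big[\max\{X_p-\beta_p\xi_l,\ Y_p\}+\frac{\epsilon_l\,\beta_p\,\tau(z)}{2z^2(z+1)}\Big].$$

The root is one further variable, with derivative $\kappa\max\{X_s,Y_s\}$. Since $\beta_p\le1$ and $3\kappa\le1$, the system has the form (8).

We claim that

$$X_p(t)-Y_p(t)=\beta_pF(z^pt/2),\qquad 0\le t\le1. \tag{11}$$

For $p=0$ both sides equal $t/2$. If (11) holds for $p$, the maximum in the equation for $x_{p+1,l}$ equals $Y_p+\beta_p(F(z^pt/2)-\xi_l)^+$. Multiply that equation by $\epsilon_l/z$ and sum over $l$. The terms in $Y_p$ cancel, and (10) and (9) give

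$$\dot X_{p+1}-\dot Y_{p+1}=\frac{\kappa\beta_p}{z^2(z+1)}\,\tau\big(zF(z^pt/2)\big)=\frac{\kappa\beta_p}{z^2(z+1)}\,\tau(z^{p+1}t/2).$$

Integration proves (11) for $p+1$.

Number the three states of the root first, followed by the layers $s,s-1,\dots,0$, each of which occupies $6z$ states. From any state, the jumps into the next layer have length less than $12z$ and total rate at most $\kappa$. The other jumps have length at most $2$ and total rate at most $1$. Since $\kappa e^{12z}+e^2<9$, Assumption 2 holds as stated.

Let $s$ be the least integer with $z^s\ge16(n+1)$. At the root, $f=\kappa\beta_sF(z^st/2)$, which completes at least $n+1$ periods in $[0,\frac12]$. Over each period, $f^+$ and $f^-$ have integral at least $\kappa\beta_sz^{-s}$. Also $\beta_{p+1}\ge\kappa z^{-p-4}\beta_p$, so $\beta_s\ge\kappa^sz^{-s(s+7)/2}$. Lemma 6 yields

$$-\log\Delta(t,0)\le3+12z(s+1)+\tfrac12s(s+9)\log z. \tag{12}$$

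Take $z=2\lceil\sqrt{\log n}\,\rceil$. Then $s\sim2\log n/\log\log n$, the right side of (12) is $(1+o(1))\omega_n$, and the number of states is $O(zs)=O((\log n)^{3/2})$.

For the last assertion take $z=2$. The right side of (12) is then $(1+o(1))(\log n)^2/(2\log2)$, and $2\log2>1$. Q.E.D.

The models above vary with $n$. They can be combined into fixed countable models.

**COROLLARY 9.** There are two countable models, each with $T=1$, $w\equiv1$ and at most two actions per state, and a constant $c>0$, such that the following hold for all large $n$ and every policy $\pi$ with at most $n$ switches in each state.

(a) The first model satisfies Assumption 1. In it, $\ell(\pi)\ge cn^{-3}$ and $\Delta(1,0)\ge cn^{-3}(\log n)^{-2}$.

(b) The second model satisfies Assumptions 1 and 2. In it, $\Delta(1,0)\ge e^{-5\omega_n}$.

*Proof:* Place a sequence of standard models one after another, following a new state $0$ with one action and no rewards. Let this state jump to the root $j_k$ of the $k$th model at rate $\rho_k$, where $\sum\rho_k\le1$. Returns within each model are unchanged. By (4), $\dot\Delta(t,0)\ge\rho_k\Delta(t,j_k)-\Delta(t,0)$, and so

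$$\Delta(1,0)\ge\frac{\rho_k}{2e}\min_{1/2\le t\le1}\Delta(t,j_k).$$

For (a), let the $k$th model be that of Theorem 7 for $2^k$ switches, take $\rho_k=1/(2k^2)$, and consider $k=\lceil\log_2n\rceil$.

For (b), use the first model of Theorem 8 for $n_k=2^{2^k}$ switches, for all sufficiently large $k$, and take $\rho_k=2^{-k}e^{-j_k}$. Assumption 2 continues to hold. Moreover $j_k=O((\log n_k)^{3/2})$, so $-\log\rho_k=o(\omega_{n_k})$. The first $k$ with $n_k\ge n$ has $n_k\le n^2$, whence $\omega_{n_k}\le(4+o(1))\omega_n$. Q.E.D.

**REMARK.** We do not claim that the dependence on $\operatorname{card}A_i$ in Theorem 4 is best possible. Also, for the narrower class of models with jumps of bounded length, Theorems 5 and 8 differ by a factor of order $\log\log n$ in the exponent. We leave that gap open.

## V. APPLICATIONS

The following extension of Example 2 of [3] has monotone optimal decision rules but need not be connected.

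**EXAMPLE. A Queue with Variable Service Rate, Batch Arrivals and a Closing Cost**

Batches arrive at rate $\lambda>0$ and have size $k\ge1$ with probability $b_k$, where $\langle b_k\rangle$ has an exponential moment. A single server chooses among rates $0\le\mu_1<\dots<\mu_d$, at cost rates $0=c_1<\dots<c_d$. The holding cost rate $h_i$ and the closing cost $-\phi(i)$ are nondecreasing, convex and $O(i^m)$. With $w(i)=(i\vee1)^m$ we have $w(i+k)\le(1+k)^mw(i)$, so Assumptions 1 and 2 hold.

For a function $v$, put $y_0=0$ and $y_i=v(i-1)-v(i)$. Let $\chi(x)=\max_a(\mu_ax-c_a)$. For $i\ge1$,

$$Hv(i-1)-Hv(i)=h_i-h_{i-1}+\chi(y_{i-1})-\chi(y_i)+\lambda\sum_kb_k(y_{i+k}-y_i)-\alpha y_i. \tag{13}$$

One step of (3) adds $\delta_N$ times (13) to $y_i$. Since $\delta_N(\lambda+\mu_d+\alpha)\le1$, the result is a nondecreasing function of $h_i-h_{i-1},y_{i-1},y_i,y_{i+1},\dots$. This function is the same for all $i\ge1$ and vanishes at the origin. Hence the inequalities $0\le y_1\le y_2\le\cdots$ persist under (3), and the slowest optimal rate in $\mathcal P_N$ is nondecreasing in $i$. Take this rate as $f_N$.

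Theorem 5(b) now gives the following. For each fixed $I$ and small $\varepsilon$, some policy is $\varepsilon$-optimal from all initial queue lengths $i\le I$ and consists of only

$$\exp O\Big(\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}\Big)$$

successive decision rules, each of which serves longer queues at least as fast as shorter ones.

To see that connectedness can fail, take $d=2$, $b_1=1$, $h_i\equiv0$, $\alpha>0$, and closing cost $\Phi\cdot(i-1)^+$. Let $y_i(t)=V(t,i-1)-V(t,i)$, which is nonnegative as a limit of the corresponding differences in $\mathcal P_N$. With $\rho=\lambda+\mu_2+\alpha$, equation (13) gives

$$\dot y_2\ge-\rho y_2,\qquad \dot y_1\ge\lambda y_2-\rho y_1,\qquad y_1(0)=0,\quad y_2(0)=\Phi.$$

On the other hand, $V(t,0)\le0$, and always serving slowly from state $1$ costs at most $\lambda\Phi te^{-\alpha t}$. Therefore

$$\lambda\Phi te^{-\rho t}\le y_1(t)\le\lambda\Phi te^{-\alpha t}.$$

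Choose $\Phi$, and then $T$, large. At three successive points of $D$, the value $y_1$ is below, above, and again below $c_2/(\mu_2-\mu_1)$. By Lemma 1, for large $N$ the only optimal actions in state $1$ in the corresponding periods are slow, fast, and slow. Thus $\langle\mathcal P_N\rangle$ is not connected, and Theorem 4 of [3] does not apply.
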